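# The exact order of the bound in a theorem of Vapnik

Claude

*Autonomous unpublished manuscript*

**Abstract**

We sharpen Hole's version of Vapnik's theorem on relative deviations of estimated probabilities. The new bound has the exact large deviation exponent, and it evaluates the growth function at a sample size which is typically much smaller than the actual size $m$. For classes of VC dimension $d$ we prove a lower bound which matches it up to a factor $C^d$. As a consequence, at any fixed confidence level the worst-case relative deviation $\delta$ satisfies $m\delta^2=2d\ln m-(4d+1)\ln\ln m+O(1)$.

## 1. Introduction

Vapnik [18] bounded the probability that some set in a class has relative deviation greater than $\delta$ by $8\Delta(2m)e^{-m\delta^2/4}$, where $\Delta$ is the growth function. Anthony and Shawe-Taylor [2] lowered the constant to 4. Hole [9, theorem 1] lowered it to 2, stated the result for a map $\phi$ which selects a set from the sample, and let an a priori bound $\alpha$ on the error of $\phi$ reduce the number of traces counted. Portier [16] recently obtained the constant $3/2$, without the parameter $\alpha$.

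A larger second sample improves the exponent in bounds of this kind, but the growth function must then be evaluated at more points [3] [4] [14]. Chaining gives deviations of the right order, with unspecified constants in the exponent [6] [15]. Lower bounds of the same precision can be found in [13].

Here we determine the worst-case order of the probability itself. Suppose the class has VC dimension at most $d$, and that $\delta\le1/10$, $\alpha\ge4\delta^2$ and $m\delta^2\ge\max\{4,d\}$. Theorem 1 gives the bound

$$C^d\,\Delta(n)\,\frac{e^{-m\delta^2J_\alpha}}{\sqrt{m\delta^2}},\qquad n=\left\lceil\max\left\{\frac{m\delta^2}{\alpha},\ m\delta^{4/3},\ \frac{d^2}{m\delta^4}\right\}\right\rceil\le m .$$

Here $\delta^2J_\alpha>\delta^2/2$ is the Chernoff exponent of the worst single set. As in [9], only traces with few errors need be counted. Theorem 2 shows that, throughout this range, the bound is attained up to a factor $C^d$ whenever it is less than 1. Corollary 3 deduces the expansion given in the abstract. For comparison, [9] and [16] give $m\delta^2\le4d\ln m+O(1)$.

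Our constant $C$ is absolute but large. We therefore add a variant with explicit constants (theorem 3), which improves the bounds of [9] and [16] for all values of the parameters.

The proof of theorem 1 follows a plan used by Talagrand [17] for absolute deviations: cut the class into small pieces, and compare each piece with one of its members. Our pieces are defined by traces on a random sample, an idea taken from the proof of Haussler's packing theorem [7]. The closest precedent for corollary 3 is the work of Kabluchko and Wang [12] on standardized increments of a random walk. They find a negative $\ln\ln m$ term caused by intervals of length about $(\ln m)^3$, and sets with this many sample points are critical here as well.

## 2. Notation

We use the setting of [9]. The space $X$ carries a probability measure $P$, and $\nu$ is a probability measure on $X^m\times S$ whose first marginal is $P^m$. The *trace* of $r\subseteq X$ on a sample $x$ is the set $\{i\mid x_i\in r\}$, and $\hat P_x(r)$ is the fraction of indices belonging to it.

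For a class $R$, let $\Delta_R(x)$ be the number of traces on $x$. Its maximum over samples of length $n$ is $\Delta_R(n)$, and its mean under $P^n$ is $\bar\Delta_R(n)$. If only sets with $\hat P_x(r)\ge b$ are counted, the maximum is written $\Delta_R^{[b]}(n)$. By Sauer's lemma, $\Delta_R(n)\le(en/d)^d$ when $R$ has VC dimension at most $d$ and $n\ge d$.

For a map $\phi$ from $X^m\times S$ into $R$, put

$$A(\phi)=\nu\left\{\hat P_x(\phi(x,\sigma))-P(\phi(x,\sigma))>\delta\sqrt{1-P(\phi(x,\sigma))}\right\}.$$

In place of the measurability conditions of [9], we assume that this event is measurable and that every member of $R$ is a pointwise limit of a sequence from a fixed countable subclass. By monotone convergence, upper bounds then need only be proved for finite $R$. Passing to atoms, we may take $X$ finite too.

In proofs we work with the class $\mathcal U$ of error sets $U=X\setminus r$, $r\in R$. Put

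$$N(U)=m\hat P_x(U),\qquad Y(U)=mP(U)-N(U).$$

Call $U$ *bad* if $Y(U)>m\delta\sqrt{P(U)}$. Then $A(\phi)$ is at most the probability that some $U$ is bad, with equality if $\phi$ selects the complement of a bad set whenever there is one. Sets with $P(U)\le\delta^2$ or $P(U)=1$ are almost surely not bad, and may be discarded.

Let $\mathrm{kl}(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$, and define

$$t=m\delta^2,\qquad s(p)=\frac{\delta}{\sqrt p},\qquad J(p)=\frac{\mathrm{kl}(p-\delta\sqrt p,\,p)}{\delta^2},\qquad J_\alpha=\min_{\delta^2\le p\le\alpha}J(p).$$

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 3. Basic results

In this section $d\ge1$ is an integer, and we assume

$$0<\delta\le1/10,\qquad4\delta^2\le\alpha\le1,\qquad t\ge\max\{4,d\}.\tag{1}$$

Put

$$s_*=\max\{\delta/\sqrt\alpha,\ \delta^{2/3},\ d/t\},\qquad n=\lceil ms_*^2\rceil,\qquad\beta=24\sqrt{\alpha d/n}.$$

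Then $s_*\le1$ and $\alpha n\ge t\ge d$. In particular $\beta\le24\alpha\sqrt{d/t}$.

We first record some estimates for $J$. Let

$$H(\sigma)=\frac{\sigma+(1-\sigma)\ln(1-\sigma)}{\sigma^2}=\sum_{j\ge2}\frac{\sigma^{j-2}}{j(j-1)},\qquad0<\sigma\le1.$$

This function is increasing, and $\frac12+\frac\sigma6\le H(\sigma)\le\frac12+\frac\sigma2$. From $\mathrm{kl}(q,p)=\int_q^p(v-q)\big(\frac1v+\frac1{1-v}\big)\,dv$ we get

$$H(\sigma)+\frac p2\le\frac{\mathrm{kl}(p(1-\sigma),p)}{p\sigma^2}\le H(\sigma)+\frac p{2(1-p)}.\tag{2}$$

Hence

$$J(p)\ge\frac12+\frac{s(p)}6+\frac p2,\qquad\text{and}\qquad J(p)\le\frac12+\frac{s(p)}2+p\quad\text{if }p\le\tfrac12.\tag{3}$$

Take $p=4\delta^2$ and $\sigma=1/2$ in (2), and $p=\delta^2/s^2$ in (3). This gives

$$J_\alpha<0.64,\qquad\text{and}\qquad J_\alpha\le\frac12+\frac{3s}2\quad\text{if }\max\{\delta/\sqrt\alpha,\delta^{2/3}\}\le s\le1.\tag{4}$$

**Lemma 1.** *Let $R$ have VC dimension at most $d$.*

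*(a) If $d\le k\le k'$, then $\bar\Delta_R(k')\le(ek'/k)^d\bar\Delta_R(k)$.*

*(b) If $P(r)\ge1-\alpha$ for all $r\in R$, then $\bar\Delta_R(n)\le2\Delta_R^{[1-\alpha-\beta]}(n)$.*

**Lemma 2.** *Let $P(U)=p\in(\delta^2,1)$ and $s=s(p)$.*

*(a) For all $v\ge0$,*
$$\Pr\{sY(U)\ge t-v\}\le Ct^{-1/2}\exp\big(20v-t\min\{J(p),0.65\}\big).$$

*(b) If $p\le1/2$ and $s\le0.7$, then both $\Pr\{sY(U)>t\}$ and $\Pr\{t<sY(U)\le t+1\}$ lie between $ct^{-1/2}e^{-tJ(p)}$ and $Ct^{-1/2}e^{-tJ(p)}$.*

For a class $\mathcal C$, write $\mathrm{osc}(\mathcal C)=\max_{U,V\in\mathcal C}(Y(U)-Y(V))$.

**Lemma 3.** *Let $\mathcal U$ be a finite class of VC dimension at most $d$, whose members carry nonnegative weights. Let $b\ge0$ be an integer with $n_0:=\lceil m4^{-b}\rceil\ge d$. Then there are disjoint subclasses $\mathcal C_1,\mathcal C_2,\ldots$, together carrying at least half the weight, such that*

$$\sum_i\mathbf E\exp\big(20\cdot2^{-b}\,\mathrm{osc}(\mathcal C_i)\big)\le C^d\bar\Delta_{\mathcal U}(n_0).$$

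**Lemma 4.** *Let $s(p)\le0.7$, and let $k\ge1$ be an integer with $2kp\le1$. On a suitable finite probability space there is a class $\mathcal U$ of sets of measure $p$, whose union has measure at most $2kp$, such that $\mathcal U\cup\{\emptyset\}$ has VC dimension at most $d$ and*

$$\Pr\{\text{some }U\in\mathcal U\text{ is bad}\}\ge c^d\min\left\{1,\ (kt/d)^d\,t^{-1/2}e^{-tJ(p)}\right\}.$$

We postpone the proofs to appendices 1–4, and derive the two main theorems.

**Theorem 1.** *Assume (1). Let $\phi$ take its values in a class $R$ of VC dimension at most $d$, with $P(r)\ge1-\alpha$ for all $r\in R$. Then*

$$A(\phi)\le C^d\,\bar\Delta_R(n)\,\frac{e^{-m\delta^2J_\alpha}}{\sqrt{m\delta^2}}\le2C^d\,\Delta_R^{[1-\alpha-\beta]}(n)\,\frac{e^{-m\delta^2J_\alpha}}{\sqrt{m\delta^2}}.$$

*Proof.* The second inequality is lemma 1(b). For the first, write $\tilde J=\min\{J,0.65\}$.

We begin with a single subclass $\mathcal C\subseteq\mathcal U$. Let $U_0$ be a member of least measure $p$, and put $s=s(p)$ and $Z=\max_{U\in\mathcal C}(Y(U)-Y(U_0))\ge0$. If some member of $\mathcal C$ is bad, then $sY(U_0)+sZ>t$. So

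$$\Pr\{\text{some }U\in\mathcal C\text{ is bad}\}\le\sum_{j\ge0}\Pr\{sZ\ge j,\ sY(U_0)\ge t-j-1\}.$$

The two events in each term are negatively correlated. To see this, generate $x_i$ from three independent variables: $x_i'\sim P(\cdot\mid U_0)$, $x_i''\sim P(\cdot\mid X\setminus U_0)$, and a Bernoulli variable $\xi_i$ of mean $p$. Put $x_i=x_i'$ if $\xi_i=1$, and $x_i=x_i''$ otherwise. Up to a constant, $Y(U)-Y(U_0)$ equals $\sum_i(1_{U_0}-1_U)(x_i)$. The $i$-th term is nonnegative if $\xi_i=1$ and nonpositive if $\xi_i=0$. Thus, given $x'$ and $x''$, the variable $Z$ is nondecreasing in $\xi$. The variable $Y(U_0)$ is a decreasing function of $\xi$ alone. Harris' inequality, applied conditionally on $x'$ and $x''$, proves the claim.

Now $\sum_je^{20j}\Pr\{sZ\ge j\}\le2\,\mathbf Ee^{20sZ}$, so lemma 2(a) gives

$$\Pr\{\text{some }U\in\mathcal C\text{ is bad}\}\le Ct^{-1/2}e^{-t\tilde J(p)}\,\mathbf Ee^{20s\,\mathrm{osc}(\mathcal C)}.\tag{5}$$

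Next we divide $\mathcal U$ according to measure. Let $b_*$ be the largest integer with $2^{-b_*}\ge s_*$. For $0\le b<b_*$, let $\mathcal U_b$ consist of the sets with $2^{-b-1}<s(P(U))\le2^{-b}$. Let $\mathcal U_{b_*}$ consist of all sets with $s(P(U))\le2^{-b_*}$. Put $w_b=2^{-b}/s_*$, so that $n\le\lceil m4^{-b}\rceil\le2w_b^2n$.

Order $\mathcal U_b$, and let the weight of $U$ be the probability that $U$ is its first bad member. The total weight $A_b$ is the probability that $\mathcal U_b$ contains a bad set. The weight of a subclass is at most the probability that this subclass contains a bad set. Therefore lemma 3, inequality (5) and lemma 1(a) give

$$A_b\le C^dw_b^{2d}\,\bar\Delta_R(n)\,t^{-1/2}\max_{U\in\mathcal U_b}e^{-t\tilde J(P(U))}.\tag{6}$$

We always have $\tilde J(P(U))\ge J_\alpha$. Suppose that $w_b\ge36$. Then $b<b_*$, and each $U\in\mathcal U_b$ has $s:=s(P(U))>w_bs_*/2\ge18s_*$. By (3) and (4),

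$$J(P(U))-J_\alpha\ge\frac s6-\frac{3s_*}2\ge\frac s{12},\qquad0.65-J_\alpha\ge\frac s{100}.$$

Since $ts_*\ge d$, it follows that $t(\tilde J(P(U))-J_\alpha)\ge dw_b/200$. After enlarging $C$ to cover the case $w_b<36$, inequality (6) becomes

$$A_b\le C^d\big(w_b^2e^{-w_b/200}\big)^d\,\bar\Delta_R(n)\,t^{-1/2}e^{-tJ_\alpha}.$$

The numbers $w_b\ge1$ form a geometric progression with ratio $1/2$, so $\sum_bw_b^2e^{-w_b/200}\le C$. Summing over $b$ completes the proof. ■

**Theorem 2.** *Assume (1). Let $\Psi$ be the supremum of $A(\phi)$ over all probability spaces, classes and maps allowed in theorem 1, and put*

$$G=\min\left\{1,\ \Big(\frac nd\Big)^d\frac{e^{-m\delta^2J_\alpha}}{\sqrt{m\delta^2}}\right\}.$$

*Then $c^dG\le\Psi\le C^dG$.*

*Proof.* The upper bound follows from theorem 1 and Sauer's lemma.

For the lower bound, let $p_0$ minimize $J$ on $[\delta^2,\alpha]$, and put $s_0=s(p_0)\ge\delta/\sqrt\alpha$. Since $J(p_0)<0.64<H(0.7)$, inequality (2) gives $s_0\le0.7$ and $p_0\le0.28$. Moreover $p_0\le3\delta^{2/3}$. This is clear if $\alpha\le\delta^{2/3}$, and otherwise it follows from (3) and from (4) with $s=\delta^{2/3}$. Hence $s_0\ge\delta^{2/3}/\sqrt3$ and $p_0\le6s_0$.

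Let $s=\max\{s_0,d/(2t)\}$ and $p=\delta^2/s^2\le p_0$. Then $s_*/2\le s\le0.7$. If $s=s_0$, then $J(p)=J_\alpha$. Otherwise $s=d/(2t)$, and (3) gives $J(p)\le1/2+7s$. In both cases

$$tJ(p)\le tJ_\alpha+4d.$$

Apply lemma 4 with $k=\lfloor1/(2p)\rfloor$. Since $kt\ge t/(4p)=ms^2/4\ge n/32$, we obtain $\Psi\ge c^dG$. ■

**Corollary 1 (Standard version).** *Let $\delta\le1/10$ and $m\delta^2\ge\max\{4,d\}$. If $R$ has VC dimension at most $d$, then*

$$P^m\left\{\exists r\in R:\ \hat P_x(r)-P(r)>\delta\sqrt{1-P(r)}\right\}\le\Big(\frac{Cd}{m\delta^4}\Big)^d\,\frac{e^{-m\delta^2/2}}{\sqrt{m\delta^2}}.$$

*For $m\le d\delta^{-8/3}$, the minimum of 1 and the right hand side is attained up to a factor $C^d$.*

*Proof.* Take $\alpha=1$ and put $v=m\delta^{8/3}/d$. Then

$$\frac{ms_*^2}{d}=\frac d{m\delta^4}\max\{1,v^2\}.$$

Since $\max\{p,s(p)\}\ge\delta^{2/3}$, inequality (3) gives $tJ_1\ge t/2+dv/6$. As $\max\{1,v^2\}e^{-v/6}\le C$, the bound follows from theorem 2. If $v\le1$, then $s_*=d/t$, and (4) gives $tJ_1\le t/2+3d/2$. The last assertion now follows from theorem 2 as well. ■

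**Remark.** For fixed $\delta$, the factor in front of the exponential decreases with $m$. Once $m\ge Cd/\delta^4$, the entire class obeys the bound $e^{-m\delta^2/2}$ usually stated for a single set.

## 4. Applications to learning

We use the learning model of [9]. A criterion $\theta$ assigns to each $f$ in a function class $F$ the set $\theta(f)\subseteq X$ on which $f$ is acceptable. The global error of $f$ is $E(f)=1-P(\theta(f))$, and its training error is $E(f,x)=1-\hat P_x(\theta(f))$. A learning algorithm returns a function $\lambda_x^\sigma\in F$. We write $\phi(x,\sigma)=\theta(\lambda_x^\sigma)$, and let $R$ be the image of $\phi$. Learning with noise is covered by taking $X$ to be a space of input-output pairs.

**Corollary 2.** *Let $\epsilon\in(0,1)$, $\gamma\in[0,1)$ and $\delta=(1-\gamma)\sqrt\epsilon$, and assume (1). Suppose that $R$ has VC dimension at most $d$, that $E(\lambda_x^\sigma)\le\alpha$ always, and that $\Omega=\nu\{E(\lambda_x^\sigma,x)\le\gamma\epsilon\}$ is positive. Then, with $t=\epsilon m(1-\gamma)^2$,*

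$$\nu\Big\{E(\lambda_x^\sigma)>\epsilon\ \Big|\ E(\lambda_x^\sigma,x)\le\gamma\epsilon\Big\}\le\frac{C^d\,\Delta_R^{[1-\alpha-\beta]}(n)}{\Omega\,\sqrt t\;e^{tJ_\alpha}}.$$

*Proof.* We argue as in [9]. If $E(f)>\epsilon$ and $E(f,x)\le\gamma\epsilon$, then $E(f)-E(f,x)\ge(1-\gamma)E(f)>\delta\sqrt{E(f)}$. Apply theorem 1 and divide by $\Omega$. ■

We can also determine the best distribution-free guarantee of the form

$$E(f)\le E(f,x)+\delta\sqrt{E(f)}\qquad\text{for all }f\in F.\tag{7}$$

**Corollary 3.** *Fix $d\ge1$ and $\eta\in(0,1)$. Let $\delta_m$ be the infimum of those $\delta$ for which (7) holds with probability at least $1-\eta$, for every $P$ and every class $\theta(F)$ of VC dimension at most $d$. Then, as $m\to\infty$,*

$$m\delta_m^2=2d\ln m-(4d+1)\ln\ln m+O(1).$$

*Proof.* Let $t=2d\ln m-(4d+1)\ln\ln m+a$ with $a$ constant, and let $\delta=\sqrt{t/m}$. Then

$$(m/t^2)^d\,t^{-1/2}e^{-t/2}\to(2d)^{-2d-1/2}e^{-a/2}.\tag{8}$$

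Since $1/(m\delta^4)=m/t^2$, corollary 1 shows that $\delta_m\le\delta$ for large $m$, provided $a$ is large enough.

For the converse, take $c<1$ as in lemma 4, and fix $\ell$ with $(1-c^d)^\ell<1-\eta$. Let $p=t^3/m$ and $k=\lfloor1/(2\ell p)\rfloor$. Then $s(p)=1/t$. For large $m$ we have $kt\ge m/(4\ell t^2)$, and $tJ(p)\le t/2+1$ by (3). If $a$ is sufficiently negative, (8) shows that the class in lemma 4 contains a bad set with probability at least $c^d$.

Since $2kp\ell\le1$, we can place $\ell$ copies of this class on disjoint parts of one probability space. Their union has VC dimension at most $d$, because a shattered set lies in one part, where the other copies leave only the empty trace.

The event that a given copy contains no bad set is increasing in the numbers of sample points at the atoms of its part. Multinomial counts are negatively associated [10]. In particular, increasing events which depend on disjoint groups of counts have joint probability at most the product of their probabilities. So (7) holds with probability at most $(1-c^d)^\ell<1-\eta$, and $\delta_m\ge\delta$. ■

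## 5. A variant with explicit constants

The next result needs neither (1) nor finite VC dimension. Put $\kappa=(e^{\delta^2/2}-1)/\delta^2$. For $\delta\in(0,1)$ we have $1/2<\kappa\le1/2+\delta^2/4$.

**Theorem 3.** *Let $\delta\in(0,1)$, $\alpha\in[0,1]$ and $m\ge1$, and let $\phi$ take its values in $R$. If $W$ is binomially distributed $(m,\kappa)$, then*

$$A(\phi)\le\mathbf E\big[\bar\Delta_R(W)\big]\,e^{-m\delta^2/2}.\tag{9}$$

*If $P(r)\ge1-\alpha$ for all $r\in R$, then also*

$$A(\phi)\le2\Delta_R^{[1-\alpha-1/m]}(m)\,e^{-m\delta^2/2}.\tag{10}$$

*Proof.* For $U\in\mathcal U$ of measure $p$, put $s=s(p)$ and $a=a_U=\min\{\kappa,s/(1-p)\}$. Define the affine function

$$g(\sigma)=(1-p+p\sigma)\ln(1+ap)+p(1-\sigma)\ln(1-a+ap).$$

We claim that $g(s)\ge\delta^2/2$. At $\sigma_0=a(1-p)\le s$, inequality (2) gives

$$g(\sigma_0)=\mathrm{kl}(p(1-\sigma_0),p)\ge p\sigma_0^2(1+p)/2\ge\kappa p\sigma_0^2.$$

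This proves the claim if $\sigma_0=s$. Otherwise $a=\kappa$. The function $\ln(1+\kappa p\sigma^2)$ is convex on $[0,1]$, is at most $g$ at $\sigma_0$, and equals $g$ at 1. Hence $g(s)\ge\ln(1+\kappa\delta^2)=\delta^2/2$.

Order $\mathcal U$ so that $a_U$ is nondecreasing, and let $B_U$ be the set of samples whose first bad set is $U$. Take independent samples $z,z'\sim P^m$ and independent uniform variables $\xi_i\in[0,1]$. Form $x^U$ from $z$ by replacing $z_i$ with $z_i'$ whenever $z_i\in U$ and $\xi_i\le a_U$. The density of $x^U$ with respect to $P^m$ is

$$(1+ap)^{m-N(U)}(1-a+ap)^{N(U)}.$$

On $B_U$ we have $N(U)<mp(1-s)$, so this density is at least $e^{mg(s)}$. Thus

$$P^m(B_U)\le e^{-t/2}\Pr\{x^U\in B_U\}.\tag{11}$$

Let $I=\{i\mid\xi_i\le\kappa\}$. Suppose that $U$ precedes $V$, and that they have the same trace on $(z_i)_{i\in I}$. Then $x^V$ arises from $x^U$ by replacing some further points, all of which lie in $U$. If $U$ is bad for $x^U$, it is therefore bad for $x^V$, and so $x^V\notin B_V$. Hence at most one set with a given trace on $(z_i)_{i\in I}$ satisfies $x^U\in B_U$. Summing (11) over $U$ gives (9).

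For (10), condition on $x^U=x\in B_U$. The number of $i$ with $z_i\in U$ is then $N(U)$ plus a binomial variable with parameters $m-N(U)$ and $ap/(1+ap)$. Its mean is $m-(m-N(U))/(1+ap)$, which is at most $mp$ because $a\le s/(1-p)$. A binomial variable is at most the ceiling of its mean with probability at least $1/2$ [11]. At the cost of a factor 2, we may therefore add to the event in (11) the condition that $U$ contains at most $\alpha m+1$ points of $z$. Summing as before gives (10). ■

**Remark.** Listing each sample point twice shows that $\Delta_R^{[b]}(m)\le\Delta_R^{[b]}(2m)$. Hence (10) improves theorem 1 of [9] whenever the parameter $\beta$ there is at least $1/m$. For smaller $\beta$ that theorem only gives $2\Delta_R(2m)e^{-m\delta^2/4}$, which (10) also improves.

For every $m$ and $\delta$, neither $\kappa$ nor the leading constant 1 in (9) can be reduced. Indeed, let $\mathcal U$ consist of all unions of $k$ atoms of measure $p/k$, where $p(1-m/k)>\delta^2$. The union of the atoms missed by the sample is always bad. On the other hand, if $W$ is binomial $(m,\kappa')$, then $\mathbf E\bar\Delta_{\mathcal U}(W)\le(1+\kappa'p)^m$. Now let $p$ decrease to $\delta^2$, and recall that $(1+\kappa\delta^2)^m=e^{m\delta^2/2}$.

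## Appendix 1: Proof of lemma 1

(a) A related scaling inequality for the expected number of traces appears in [19]. We use the following theorem of Alon [1] and Frankl [5]. For every family $\mathcal T$ of subsets of a finite set, there is a family $\mathcal T'$ of the same size, closed under taking subsets, which on every subset has at most as many traces as $\mathcal T$.

Let $\mathcal T$ be the family of traces on a sample of length $k'$. Each member of $\mathcal T'$ is shattered by $\mathcal T'$, hence by $\mathcal T$, and so has at most $d$ elements. It is contained in a random set of $k$ indices with probability at least $\binom kd/\binom{k'}d\ge(k/(ek'))^d$. Thus the mean number of traces on a random subsample of length $k$ is at least $(k/(ek'))^d\,\mathrm{card}\,\mathcal T$. Averaging over the sample gives (a).

(b) Put $g=\sqrt{\alpha n}\ge\sqrt d$, and let $y,y'$ be independent samples of length $n$. Call a trace of $\mathcal U$ on $y$ *dense* if its size $N$ exceeds

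$$n(\alpha+\beta)=g^2+24g\sqrt d\ge(g+4\sqrt d)^2.$$

For each dense trace, choose a set producing it. By Chebyshev's inequality, the number $N'$ of points of $y'$ in this set is at most $(g+1)^2$ with probability at least $1/2$. In that case $\sqrt N-\sqrt{N'}>3\sqrt d$, so

$$N-N'>3\sqrt{d(N+N')}.$$

Now exchange $y_i$ and $y_i'$ independently with probability $1/2$. For a fixed trace on $(y,y')$, Hoeffding's inequality bounds the probability of the last display by $e^{-9d/2}$. By (a), the expected number of dense traces is therefore at most

$$2e^{-9d/2}\bar\Delta_R(2n)\le2(2e^{-7/2})^d\bar\Delta_R(n)\le\tfrac12\bar\Delta_R(n).$$

The remaining traces number at most $\Delta_R^{[1-\alpha-\beta]}(n)$. ■

## Appendix 2: Proof of lemma 2

We use the classical exponential change of measure. Let $p\le1/2$, $0<\sigma\le0.9$ and $q=p(1-\sigma)$, and put $\lambda=\ln\frac{p(1-q)}{q(1-p)}$. Then

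$$1-e^{-\lambda}\ge\sigma,\qquad\lambda\le\frac{p-q}{q(1-p)}\le20\sigma.\tag{12}$$

If $Q$ is the binomial distribution $(m,q)$, then

$$\Pr\{N(U)=j\}=Q(j)\exp\big(-m\,\mathrm{kl}(q,p)-\lambda(mq-j)\big).\tag{13}$$

Since $Q(j)\le C/\sqrt{mp}$, summing a geometric series gives

$$\Pr\{N(U)\le mq\}\le C(mp\sigma^2)^{-1/2}e^{-m\,\mathrm{kl}(q,p)}.\tag{14}$$

(a) The bound is trivial for $v\ge t/20$. Otherwise put $\vartheta=1-v/t>0.95$ and $\sigma=\vartheta s$. The event in question is $N(U)\le mp(1-\sigma)$.

If $p\ge1/2$ or $s\ge0.9$, then $H(\sigma)+p/2\ge3/4$, because $H(0.85)>3/4$. By Chernoff's inequality and (2), the probability is at most $e^{-3\vartheta^2t/4}\le e^{-0.67t}$, which suffices.

In the remaining case we use (14), with $mp\sigma^2=\vartheta^2t$. The derivative of $\mathrm{kl}(q,p)$ in $q$ is $-\lambda$. So (12) gives

$$m\,\mathrm{kl}(p(1-\sigma),p)\ge tJ(p)-20s\cdot mp(s-\sigma)=tJ(p)-20v,$$

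and (a) follows.

(b) Take $\sigma=s$. The upper bound is (14). The smaller event is $mq-1/s\le N(U)<mq$, and this range contains at least $1/(2s)$ integers $j$. Since $mq=t(1-s)/s^2\ge1.2/s^2$, each of them is positive and satisfies

$$m\,\mathrm{kl}(j/m,q)\le\frac{(mq-j)^2}{mq(1-q)}\le2.$$

Stirling's formula gives $Q(j)\ge c/\sqrt{mp}=cs/\sqrt t$. Also $\lambda(mq-j)\le20$. Summing (13) over these $j$ proves the lower bound. ■

## Appendix 3: Proof of lemma 3

We use the prediction theorem of Haussler, Littlestone and Warmuth [8]. It provides a rule which, given only a sample of length $k$ and the trace of $U\in\mathcal U$ on it, returns a set $h$ with $\mathbf EP(U\triangle h)\le2d/k$ for every $U\in\mathcal U$.

Put $n_j=8^jn_0$ and $\varepsilon_j=16d\,4^{-j}/n_0$. Draw a sample $z$ of length $n_b\ge m$. For $0\le j\le b$, let $z^j$ consist of its first $n_j$ points, and let $h_j(U)$ be the set predicted from $z^j$. Call $U$ *regular* if $P(U\triangle h_j(U))\le\varepsilon_j$ for all these $j$. By Markov's inequality, a given $U$ fails to be regular with probability at most $\sum_j2^{-j-3}\le1/4$. So with probability at least $1/2$, the regular sets carry at least half the weight.

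Let $K=\lceil e^{41}\rceil$, and let $y$ be an independent sample of length $Km$. For $\mathcal C\subseteq\mathcal U$ put

$$M_j(\mathcal C)=\Delta_{\mathcal C}(z^j)\quad(1\le j\le b),\qquad M_{b+1}(\mathcal C)=\mathbf E_y\,\Delta_{\mathcal C}(z,y).$$

By lemma 1(a) and Markov's inequality, with probability greater than $1/2$ we have

$$M_j(\mathcal U)\le2^{j+1}\big(e(K+1)8^j\big)^d\,\bar\Delta_{\mathcal U}(n_0)\qquad(1\le j\le b+1).\tag{15}$$

Fix $z$ with both properties. Define the subclasses $\mathcal C_i$ by grouping the regular sets according to their trace on $z^0$. Different subclasses have different traces, so

$$\sum_iM_j(\mathcal C_i)\le M_j(\mathcal U).\tag{16}$$

From now on, expectations are taken with $z$ fixed. Let $\mathcal C$ be one of the subclasses. Put $h_{b+1}(U)=U$ and

$$D_j=\max_{U\in\mathcal C}\big|Y(h_j(U))-Y(h_{j-1}(U))\big|.$$

As $h_0$ is constant on $\mathcal C$, we have $\mathrm{osc}(\mathcal C)\le2\sum_{j=1}^{b+1}D_j$. Let $\vartheta_j=2^{-j}$ for $1\le j\le b$, and $\vartheta_{b+1}=2^{-b}$. Then $\sum\vartheta_j=1$ and $\sum j\vartheta_j\le2$. With $\lambda_j=40\cdot2^{-b}/\vartheta_j\le40$, Hölder's inequality gives

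$$\mathbf E\exp\big(20\cdot2^{-b}\mathrm{osc}(\mathcal C)\big)\le\prod_{j=1}^{b+1}\big(\mathbf Ee^{\lambda_jD_j}\big)^{\vartheta_j}.\tag{17}$$

For $j\le b$, the variable $D_j$ is a maximum of at most $M_j(\mathcal C)$ variables $|\sum_i(f(x_i)-Pf)|$, where $|f|\le1$ and $Pf^2\le2\varepsilon_{j-1}$. For $|\lambda|\le40$ we have $\mathbf Ee^{\lambda(f-Pf)}\le\exp(C\lambda^2Pf^2)$. Also $\lambda_j^2m\varepsilon_{j-1}\le Cd$. Hence

$$\mathbf Ee^{\lambda_jD_j}\le C^dM_j(\mathcal C).\tag{18}$$

We show that (18) also holds for $j=b+1$, where $\lambda_j=40$. Let $\mathcal V=\{U\triangle h_b(U)\mid U\in\mathcal C\}$. Every $V\in\mathcal V$ has $mP(V)\le m\varepsilon_b\le16d$, so

$$D_{b+1}\le16d+\max_{V\in\mathcal V}N(V).$$

Arrange $y$ in $K$ rows of length $m$, with $x$ as the first row, and let $N'$ count points in the other rows. Applying Jensen's inequality, given $x$, to a set maximizing $N(V)$, we get

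$$\mathbf E\max_{V\in\mathcal V}e^{40N(V)}\le e^{16Kd}\;\mathbf E\sum_Te^{40N(T)-N'(T)},$$

where $T$ runs through the traces of $\mathcal V$ on $y$. Permute each column independently at random. For a fixed trace $T$, a column containing $i$ points of $T$ contributes the mean factor

$$e^{-i}\big(1+i(e^{41}-1)/K\big)\le1.$$

So the last expectation is at most $\mathbf E\Delta_{\mathcal V}(y)$. The trace of $U\triangle h_b(U)$ on $y$ is determined by the trace of $U$ on $(z,y)$. Thus $\mathbf E\Delta_{\mathcal V}(y)\le M_{b+1}(\mathcal C)$, which proves (18).

Insert (18) in (17), sum over the subclasses, and apply Hölder's inequality to the sum. By (16) and (15), the result is at most

$$C^d\prod_jM_j(\mathcal U)^{\vartheta_j}\le C^d\,16^{\,d\sum j\vartheta_j}\,\bar\Delta_{\mathcal U}(n_0)\le C^d\bar\Delta_{\mathcal U}(n_0).\quad\blacksquare$$

## Appendix 4: Proof of lemma 4

The class combines an error-correcting code, which supplies many nearly disjoint sets, with binary trees, which supply small variations of each set. We then apply the second moment method.

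Put $u=t/d\ge1$ and $L=1000$. Take $dL$ columns, divided into $d$ groups of $L$. Let $\mathcal F\subseteq\{1,\ldots,k\}^{dL}$ be a maximal family of words, any two of which agree in fewer than $d$ columns. At most $\binom{dL}dk^{dL-d}$ words agree with a given word in $d$ or more columns. As in the Gilbert–Varshamov bound, maximality gives

$$\mathrm{card}\,\mathcal F\ge2^{-dL}k^d.$$

A word of $\mathcal F$ is determined by any $d$ of its letters. Hence $\mathrm{card}\,\mathcal F\le k^d$, and at most $\binom{dL}ik^{d-i}$ words of $\mathcal F$ agree with a given one in exactly $i<d$ columns.

Let $M=2^h$ be the largest power of two not exceeding $\max\{1,u/16\}$, so that $u/32\le M\le u$. In the complete binary tree with $M$ leaves, give the root weight $2M-h$ and every other node weight 1. Each path from the root to a leaf has weight $2M$, and the whole tree has weight at most $4M$.

The points of $X$ are the triples $(i,a,v)$ of a column, a letter and a node. Such a point has measure $p/(2MdL)$ times the weight of $v$. The total is at most $2kp$, and any remaining mass is put on one extra point.

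A member of $\mathcal U$ is specified by a word $f\in\mathcal F$ and one path for each group. It consists of all $(i,f_i,v)$ with $v$ on the path chosen for the group of column $i$. Every member has measure $p$, and

$$2^{-dL}(kM)^d\le\mathrm{card}\,\mathcal U\le(kM)^d.$$

To bound the VC dimension, consider $d+1$ points lying in a member with word $f$. If two of them share a column, their nodes lie on one path. Every member containing the point further from the root then contains the other. Otherwise the columns are distinct, and two of the points belong to the same group. Call them $(i,f_i,v)$ and $(i',f_{i'},v')$, where $v$ equals $v'$ or is an ancestor of it. A member containing the $d$ points other than $(i,f_i,v)$ must have word $f$, and then it contains $(i,f_i,v)$ too. In both cases some nonempty subset of the $d+1$ points is not a trace. So $\mathcal U\cup\{\emptyset\}$ has VC dimension at most $d$.

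Put $s=s(p)$ and $q=p(1-s)$. Let $B_U$ be the event $mq-1/s\le N(U)<mq$, on which $U$ is bad. Its probability $\omega$ does not depend on $U$, and is estimated in lemma 2(b). We claim that, if $P(U\cap V)=\rho p$, then

$$\Pr(B_V\mid B_U)\le3e^{-(1-\rho)t/4},\tag{19}$$

$$\Pr(B_V\mid B_U)\le C\omega\sqrt t\,e^{50\rho t},\tag{20}$$

$$\Pr(B_V\mid B_U)\le C\omega\qquad\text{if }\rho=0.\tag{21}$$

Condition on $N(U)=j$, where $mq-1/s\le j<mq$. Then $N(U\setminus V)$ and $N(V\setminus U)$ are independent binomial variables. The first has mean at most $(1-\rho)mq$, and the second has mean at least $(1-\rho)mp$. On $B_V$ we have $N(U\setminus V)-N(V\setminus U)\ge-1/s$. Chernoff's method with parameter $-\frac12\ln(1-s)$ bounds the probability of this by

$$(1-s)^{-1/(2s)}\exp\Big(-(1-\rho)mp\big(1-\sqrt{1-s}\big)^2\Big).$$

Since $s\le0.7$ and $1-\sqrt{1-s}\ge s/2$, this gives (19).

Under the same conditioning, $N(V)$ is a sum of $m$ independent Bernoulli variables. Its mean $m\bar p$ is at least $\rho j+(1-\rho)mp\ge mp-\rho(t+1)/s$. Take $\lambda$ as in (12) with $\sigma=s$, and put $\mu=1-e^{-\lambda}\le20s$. By the arithmetic-geometric mean inequality and $1-\mu p\ge1/2$,

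$$\Pr\{N(V)<mq\mid N(U)=j\}\le e^{\lambda mq}(1-\mu\bar p)^m\le e^{\lambda mq}(1-\mu p)^me^{40\rho(t+1)}.$$

The right hand side equals $e^{-tJ(p)+40\rho(t+1)}$. As $t\ge4$, this gives (20).

If $\rho=0$, the conditional probability of $N(V)<mq$ is nondecreasing in $j$. It is therefore at most $\Pr\{N(V)<mq\}/\Pr\{N(U)\ge mq\}$. The numerator is at most $C\omega$ by lemma 2(b), and the denominator is at least $1-e^{-t/2}\ge1/2$. This gives (21).

We now fix $U$ and sum $\Pr(B_V\mid B_U)$ over $V$. First let $V$ have the same word as $U$. If $M=1$, then $V=U$. Otherwise, suppose that in group $g$ the two paths differ in their last $j_g$ nodes. There are at most $2^{j_g}$ such paths, and

$$\frac{(1-\rho)t}4=\frac u{8M}\sum_gj_g\ge2\sum_gj_g.$$

By (19), these sets contribute at most $3\big(\sum_{j\ge0}2^je^{-2j}\big)^d\le C^d$.

Next let the words of $U$ and $V$ agree in exactly $i<d$ columns, so that $\rho\le i/(dL)$. If $k<e^{u/10}$, then by (19) all such sets together contribute at most

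$$3(kM)^de^{-t/5}\le3(ue^{-u/10})^d\le C^d.$$

Suppose instead that $k\ge e^{u/10}$. Use (21) for $i=0$, and use (20) with $\sqrt t\le\sqrt{dL}\,e^{u/L}$ for $i\ge1$. In both cases $\Pr(B_V\mid B_U)\le C\sqrt d\,\omega\,e^{iu/10}$. The contribution is then at most

$$C\sqrt d\,\omega M^d\sum_{i<d}\binom{dL}ik^{d-i}e^{iu/10}\le C^d(kM)^d\omega.$$

Altogether, $\sum_V\Pr(B_V\mid B_U)\le C^d\big(1+(kM)^d\omega\big)$. The Cauchy–Schwarz inequality now gives

$$\Pr\Big(\bigcup_UB_U\Big)\ge\frac{\omega\,\mathrm{card}\,\mathcal U}{C^d\big(1+(kM)^d\omega\big)}\ge c^d\min\{1,(kM)^d\omega\}.$$

Since $M\ge t/(32d)$ and $\omega\ge ct^{-1/2}e^{-tJ(p)}$, the proof is complete. ■
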